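# Thresholding the correlogram under heavy tails: three moments and a phantom spectral line

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral density can be estimated by discarding all sample autocovariances that fall below a threshold of order $\sqrt{\log n/n}$. The available theory for this estimator assumes more than four moments. We ask how many are needed, and what happens without them. Under a weak dependence condition and an explicit lower bound on the threshold constant, three moments suffice for uniform consistency. The number three cannot be lowered, even for i.i.d. data. For weakly dependent linear series whose innovations have Pareto-type tails of index $\kappa\in(2,3]$, we expand the error uniformly in the frequency. The main term is a Fejér kernel at the origin, with height proportional to $(n\log n)^{(3-\kappa)/2}$ and to the squared imbalance of the two tails. For $\kappa=3$ and unbalanced tails, the estimate at frequency zero converges to an explicit wrong value. Finally, if the dependence decays fast enough, a studentized threshold involving no unknown constants restores uniform consistency under any moment of order greater than two.

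**Key words:** Autocovariance matrix, Heavy tails, Long-run variance, Self-normalization, Spectral density, Thresholding.

## 1 Introduction

Lag-window estimators of a spectral density select sample autocovariances by their lag. Paparoditis and Politis (2012) proposed selecting them by size, keeping each of the $n$ sample autocovariances only if it exceeds a threshold of order $\sqrt{\log n/n}$. This allows isolated correlations to be found wherever they lie. Xiao and Wu (2012) studied the corresponding estimator of the autocovariance matrix.

Both papers assume a finite moment of order $p>4$. The assumption ensures that, with high probability, no sample autocovariance crosses the threshold by chance. With fewer than four moments this can fail at polynomially many lags, and the existing proofs do not apply. Lag-window estimators with moderate bandwidth remain consistent in that range. It is therefore natural to ask what the falsely retained lags add up to.

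The answer is governed by the third moment, for the following reason. Suppose the observations have tails of order $x^{-\kappa}$ with $2<\kappa<4$. Two observations whose product exceeds a multiple of $\sqrt{n\log n}$ create a significant autocovariance at the lag separating them. Up to logarithms there are $n^{2-\kappa/2}$ such pairs, each contributing about $n^{-1/2}$. If one tail is heavier than the other, no matter which, these products are more often positive than negative. At frequency zero they accumulate to about $n^{(3-\kappa)/2}$.

The purpose of this paper is to turn this outline into theorems and to give a remedy. Section 2.2 proves a rate of convergence for $2<p\le4$, which gives consistency when $p\ge3$. Section 2.3 finds the exact size and shape of the accumulated error for linear series, and shows that the exponent in the rate is sharp. Section 3 discusses the threshold recommended in practice and introduces a studentized version. Auxiliary results are in Appendix A, and the theorems are proved in Appendix B.

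We close with some related work. Davis and Resnick (1986) developed the heavy-tailed limit theory of the correlogram at fixed lags, where products of two innovations are also central. For high-dimensional covariance matrices, Chen, Xu and Wu (2013) analyzed thresholding under polynomial moment conditions by Nagaev-type inequalities, and Avella-Medina et al. (2018) thresholded robust pilot estimators. Thresholds proportional to estimated standard errors are due to Cai and Liu (2011); Zhang and Gao (2026) give a long-run variance version. To our knowledge, neither the role of the third moment nor the spurious spectral line has been noted before.

## 2 Spectral density estimation

### 2.1 The thresholded estimator: a brief review

Let $X_1,\dots,X_n$ come from a strictly stationary series with unknown mean $\mu$, autocovariance $\gamma(\cdot)$ with $\gamma(0)>0$, and spectral density $f(w)=(2\pi)^{-1}\sum_k\gamma(k)e^{ikw}$. Write
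$$\hat\gamma(k)=\frac1n\sum_{t=1}^{n-|k|}(X_t-\bar X_n)(X_{t+|k|}-\bar X_n),\qquad \sigma^2=\sum_{h=-\infty}^{\infty}\gamma(h)^2 .$$
The thresholded estimator is
$$\tilde f(w)=\frac1{2\pi}\sum_{|k|<n}\tilde\gamma(k)e^{ikw},\qquad \tilde\gamma(k)=\hat\gamma(k)\mathbf 1\{|\hat\gamma(k)|\ge\hat T_n\}.\tag{1}$$
The threshold may depend on the data. We assume throughout that, for some constant $\tau>0$,
$$\hat T_n/T_n\to1\ \text{ in probability},\qquad T_n=\tau\sqrt{\log n/n}.\tag{2}$$

Dependence is measured as in Wu (2005), with $\|Y\|_p=(E|Y|^p)^{1/p}$.

**Assumption W$(p,\alpha)$.** The series has the form $X_t=\Phi(Z_t,Z_{t-1},\dots)$ with $Z_t$ i.i.d., and $E|X_t|^p<\infty$. Let $\delta_j=\|X_j-X_j^*\|_p$, where $X_j^*$ is obtained from $X_j$ by replacing $Z_0$ with an independent copy. Then $\sum_{j\ge m}\delta_j=O(m^{-\alpha})$. In addition, either $\alpha>1$, or $\alpha>0$ and the series is *linear*, meaning that
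$$X_t=\mu+\sum_{j\ge0}\psi_jZ_{t-j},\qquad EZ_t=0,\quad EZ_t^2=1 .$$

For a linear series, $\delta_j$ is proportional to $|\psi_j|$. Paparoditis and Politis (2012, Theorem 2.1) showed that $\sup_w|\tilde f(w)-f(w)|=O_P(r_n)$, where
$$r_n=(\log n/n)^{\alpha/(2(1+\alpha))},\tag{3}$$
when $p>4$ and $\tau$ exceeds a constant involving the dependence measure. For nonlinear series their dependence condition is weaker than ours, since it admits every $\alpha>1/2$.

### 2.2 Three moments are enough

**Theorem 2.1** *Assume W$(p,\alpha)$ with $2<p\le4$, and (2) with $\tau^2>(p-2)\sigma^2$. Then*
$$\sup_{w\in[-\pi,\pi]}|\tilde f(w)-f(w)|=O_P\Big(r_n+\frac{n^{(3-p)/2}}{(\log n)^{(p-1)/2}}\Big).\tag{4}$$
*In particular, $\tilde f$ is uniformly consistent if $p\ge3$, and it has the rate $r_n$ if $p\ge3+\alpha/(1+\alpha)$.*

**Remark 2.1** The known rate thus holds with fewer than four moments. The condition on $\tau$ is met for all $p\le4$ once $\tau>\sqrt2\,\sigma$. This is the constant that governs the maximal deviation of the correlogram under light tails; cf. Xiao and Wu (2011).

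### 2.3 Fewer are not: the phantom spectral line

Now consider a linear series whose innovations satisfy, as $x\to\infty$,
$$x^\kappa P(Z_t>x)\to c_+,\qquad x^\kappa P(Z_t<-x)\to c_-,\qquad 0<c_++c_-<\infty .\tag{5}$$
Let
$$F_n(w)=\Big(\frac{\sin(nw/2)}{n\sin(w/2)}\Big)^2$$
be the Fejér kernel, scaled so that $F_n(0)=1$.

**Theorem 2.2** *Let $\{X_t\}$ be linear, with $\sum_{j\ge m}|\psi_j|=O(m^{-\alpha})$ for some $\alpha>0$. Assume (5) with $2<\kappa<3+\alpha/(1+\alpha)$, and (2) with $\tau^2>(\kappa-2)\sigma^2$. Then, uniformly in $w\in[-\pi,\pi]$,*
$$\tilde f(w)-f(w)=(n\log n)^{(3-\kappa)/2}\,\{A\,F_n(w)+o_P(1)\},\tag{6}$$
*where*
$$A=\frac{\kappa(4-\kappa)}{4\pi(\kappa-1)}\,\frac{(c_+-c_-)^2}{\tau^{\kappa-1}}\sum_{h=-\infty}^\infty \operatorname{sgn}(\gamma(h))\,|\gamma(h)|^\kappa .\tag{7}$$
*Moreover, the number $\hat N$ of positive lags retained in (1) satisfies*
$$\frac{\hat N}{n^{2-\kappa/2}(\log n)^{1-\kappa/2}}\ \stackrel{P}{\longrightarrow}\ \frac{4-\kappa}{4}\,\frac{(c_++c_-)^2}{\tau^\kappa}\sum_{h=-\infty}^\infty|\gamma(h)|^\kappa .\tag{8}$$

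At $\kappa=3$ the logarithm in the threshold exactly cancels the logarithm in the tail of a product of two innovations. The transfer function of a nonzero causal filter vanishes only on a null set, so
$$\sum_h\gamma(h)^3=2\pi\iint f(u)f(v)f(u+v)\,du\,dv>0 .$$
This gives the following.

**Corollary 2.1** *Under the assumptions of Theorem 2.2 with $\kappa=3$,*
$$\tilde f(0)\ \stackrel{P}{\longrightarrow}\ f(0)+\frac{3(c_+-c_-)^2}{8\pi\tau^2}\sum_h\gamma(h)^3 .$$
*The estimator is uniformly consistent if and only if $c_+=c_-$. In either case it is uniformly consistent on $\{w_n\le|w|\le\pi\}$ whenever $nw_n\to\infty$.*

**Remark 2.2** For i.i.d. data with $c_+\ne c_-$ we have $A>0$, and every $\kappa\in(2,4)$ is allowed. Taking $\kappa$ slightly larger than $p$ shows that the exponent $(3-p)/2$ in (4) cannot be lowered for any $p<4$. Both moment conditions in the last sentence of Theorem 2.1 are therefore sharp. For $\kappa<3$, $\tilde f(0)\to+\infty$ in probability however large $\tau$ is, and taking the positive part does not help.

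**Remark 2.3** The same conclusions hold for the thresholded autocovariance matrix $\tilde\Gamma_n=(\tilde\gamma(i-j))$ as an estimator of $\Gamma_n=(\gamma(i-j))$. The operator norm of $\tilde\Gamma_n-\Gamma_n$ is at most $2\pi\sup|\tilde f-f|$. Testing on the constant unit vector shows that it is at least
$$\Big|\int_{-\pi}^\pi nF_n(\tilde f-f)\Big|=(n\log n)^{(3-\kappa)/2}\{4\pi|A|/3+o_P(1)\}$$
in the setting of Theorem 2.2.

**Remark 2.4** Balanced tails make $A$ vanish, but by (8) they do not remove the false lags. When $A=0$ and $\kappa<3$, the expansion (6) does not decide whether $\tilde f$ is consistent, and we leave that case open.

## 3 Practical issues

### 3.1 The recommended threshold

Paparoditis and Politis (2012) recommend
$$\hat T_n=2\zeta\,\hat\gamma(0)\sqrt{\log_{10}n/n},\qquad \zeta\simeq1.5 .\tag{9}$$
By the ergodic theorem, this satisfies (2) with $\tau^2=4\zeta^2\gamma(0)^2/\log10$.

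For example, take $\zeta=1.5$ and i.i.d. data with $P(X_t>x)=x^{-3}$ for $x\ge1$. After standardization, $c_+^2=64/27$ and $c_-=0$. Corollary 2.1 gives
$$\tilde f(0)/f(0)\ \stackrel{P}{\longrightarrow}\ 1+\tfrac{16}{81}\log10\approx1.45 .$$
The long-run variance of this white noise is thus overestimated by 45% in the limit. We make no claim about the sample size at which the limit becomes accurate.

The failure comes from searching all $n$ lags. By Lemma 4.2 and eq. (12) below, $\sum_{k\le M}|\hat\gamma(k)-\gamma(k)|=o_P(1)$ for every $p>2$ if $M=o(\sqrt n)$. Hence flat-top estimators with finite support, thresholded or not, stay consistent when their bandwidth satisfies $M\to\infty$ and $MT_n\to0$. They cannot, however, find correlations at distant lags.

### 3.2 Studentizing the threshold

A single large product inflates the standard error of $\hat\gamma(k)$ about as much as it inflates $\hat\gamma(k)$. This suggests a repair that still searches all lags.

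Let $m_n=\lceil n/(\log n)^2\rceil$. For $0\le k<n$, cut $\{1,\dots,n-k\}$ into consecutive blocks $I_{k,1},I_{k,2},\dots$ of length $m_n$, the last possibly shorter. Put
$$\hat s(k)^2=\frac1{n^2}\sum_i\Big(\sum_{t\in I_{k,i}}\big\{(X_t-\bar X_n)(X_{t+k}-\bar X_n)-\hat\gamma(k)\big\}\Big)^2 .$$
Define $\tilde f_S$ as in (1), with the threshold at lags $\pm k$ replaced by
$$\hat T_{n,k}=\max\{\hat T_n,\ \xi\,\hat s(k)\sqrt{\log n}\}.\tag{10}$$

**Theorem 3.1** *Assume W$(p,\alpha)$ with $2<p\le4$ and $\alpha>1$. Assume (2) with any $\tau>0$, and let $\xi>\sqrt2$. Then*
$$\sup_{w\in[-\pi,\pi]}|\tilde f_S(w)-f(w)|=O_P\big(r_n+n^{2/p-1}\sqrt{\log n}\big).$$

One may use (9) with $\xi=2$, which requires no knowledge of $p$, $\alpha$ or $\sigma$. Apart from the logarithm, the second term is the usual bound on the error of the sample variance under $p$ moments.

## 4 Appendix A: Auxiliary results

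All estimators are location invariant, so we take $\mu=0$. We write $T=T_n$, $b=nT$ and $x^+=\max(x,0)$. Constants $C,c>0$ do not depend on $n$ or $k$. Note the identity
$$\frac{3-p}2-\Big(\frac2p-1\Big)=\frac{(p-1)(4-p)}{2p}.$$
In the setting of Theorem 2.2, Assumption W$(p,\alpha)$ holds for all $p\in(2,\kappa)$. By the identity, we can fix such a $p$ with $2/p-1<(3-\kappa)/2$. Put
$$q=nb^{-p}\ \text{ for Theorem 2.1},\qquad q=nb^{-\kappa}\log n\ \text{ for Theorem 2.2}.$$

**Lemma 4.1** *For $0<\vartheta<1$, $t>0$ and real $x,y$,*
$$|x\mathbf 1\{|x|\ge t\}-y|\le C_\vartheta\big\{\min(|y|,t)+(|x-y|-\vartheta t)^+\big\}.$$

*Proof.* Let $d=(|x-y|-\vartheta t)^+$. If $|x|<t$, then $|y|\le2t+d$, so $|y|\le2\min(|y|,t)+d$. If $|x|\ge t$, then $(1-\vartheta)t\le\min(|y|,t)+d$, while $|x-y|\le t+d$. □

We use a standard decomposition; cf. Liu, Xiao and Wu (2013). Let $\mathcal G_u=\sigma(Z_v:v\ge u)$ and
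$$X_{t,j}=E(X_t\mid\mathcal G_{t-j})-E(X_t\mid\mathcal G_{t-j+1}),\qquad j\ge0 .$$
Then $X_t=\sum_jX_{t,j}$, the variable $X_{t,j}$ is a function of $Z_{t-j},\dots,Z_t$, and $\|X_{t,j}\|_p\le\delta_j$. For a linear series, $X_{t,j}=\psi_jZ_{t-j}$.

Orthogonality gives $|\gamma(k)|\le\sum_j\delta_j\delta_{j+k}$. Hence $\sum_{k\ge m}|\gamma(k)|=O(m^{-\alpha})$, and
$$\sum_{k\ge0}\min(|\gamma(k)|,T)=O(r_n),\qquad \sum_{k\ge1}\min(k/n,1)|\gamma(k)|=o(r_n).\tag{11}$$

If $\alpha>1$, call a pair $(j,l)$ *free* at lag $k\ge0$ when $l<k$. If $\alpha\le1$, so that the series is linear, call it free when $l\ne j+k$. For a free pair, $X_{t,j}$ and $X_{t+k,l}$ are independent. For an interval $I$ of integers, define
$$R_k(I)=\sum_{(j,l)\text{ free}}\ \sum_{t\in I}X_{t,j}X_{t+k,l},\qquad D_k(I)=\sum_{t\in I}\{X_tX_{t+k}-\gamma(k)\}-R_k(I).$$
We write $R_k$ and $D_k$ when $I=\{1,\dots,n-k\}$.

**Lemma 4.2** *We have $\|R_k(I)\|_p\le C|I|^{1/2}$ and $\|D_k(I)\|_{p/2}\le c_k|I|^{2/p}$, where $\sum_kc_k<\infty$.*

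*Proof.* For martingale differences $W_i$, Burkholder's inequality gives $\|\sum W_i\|_p^2\le C\sum\|W_i\|_p^2$. The inequality of von Bahr and Esseen (1965) gives $E|\sum W_i|^{p/2}\le2\sum E|W_i|^{p/2}$.

If $l\ne j+k$, the products $X_{t,j}X_{t+k,l}$ are martingale differences as $t$ decreases, with respect to $\mathcal G_{\min(t-j,\,t+k-l)}$. For a free pair their sum over $I$ has $L_p$ norm at most $C|I|^{1/2}\delta_j\delta_l$. For a non-free pair it has $L_{p/2}$ norm at most $C|I|^{2/p}\delta_j\delta_l$.

If $l=j+k$, the products are independent along residue classes modulo $l+1$. Their centered sum thus has $L_{p/2}$ norm at most $C(l+1)|I|^{2/p}\delta_j\delta_l$. For a linear series they are all independent, and the factor $l+1$ is not needed.

A given pair satisfies $l=j+k$ for at most one $k$. When $\alpha>1$, it is non-free for $l+1$ values of $k$, and $\sum_l(l+1)\delta_l<\infty$. Summing proves the lemma. □

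Doob's inequality, applied for each $j$, shows that the sums of $X_t$ over subintervals of $\{1,\dots,n\}$ are uniformly $O_P(\sqrt n)$. Centering at $\bar X_n$ therefore changes $\sum_{t\in I}X_tX_{t+k}$ by $O_P(1)$, uniformly in $k$ and in $I\subset\{1,\dots,n-k\}$. In particular,
$$n\{\hat\gamma(k)-\gamma(k)\}=R_k+D_k-k\gamma(k)+O_P(1)\quad\text{uniformly in }0\le k<n.\tag{12}$$

Next, let $W_i$ be independent and centered, with $\sum EW_i^2\le v$. The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives
$$P\Big(\Big|\sum W_i\Big|\ge y\Big)\le Cy^{-4}\sum EW_i^4+2e^{-cy^2/v}.$$
Apply it to the centered truncations of the $W_i$ at level $x$, integrate over $y\ge x$, and bound the remainder in $L_1$. With $\omega(y)=\min(|y|,y^4)$, this yields
$$E\Big(\Big|\sum W_i\Big|-x\Big)^+\le Cx\sum E\,\omega(W_i/x)+C\sqrt v\,e^{-cx^2/v}.\tag{13}$$
Note that $\omega(y)\le|y|^p$. Under (5), conditioning on $Z_1$ gives the first of the following bounds for $x\ge2$, and integrating gives the second:
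$$P(|Z_1Z_2|>x)\le Cx^{-\kappa}\log x,\qquad E\,\omega(Z_1Z_2/x)\le Cx^{-\kappa}\log x .\tag{14}$$

For an integer $L$, let $X_t^L=\sum_{j\le L}X_{t,j}$, with autocovariance $\gamma_L$. By dominated convergence, $\gamma_L\to\gamma$ in $\ell_1$, and so $\sigma_L^2=\sum_h\gamma_L(h)^2\to\sigma^2$. For $2L<k<n$ put
$$U_k=\sum_{t=1}^{n-k}X_t^LX_{t+k}^L .$$
Its terms at times $s$ and $t$ have covariance $\gamma_L(s-t)^2$, so $\operatorname{Var}U_k\le n\sigma_L^2$.

**Lemma 4.3** *In the setting of Theorem 2.1 or 2.2, the following hold uniformly in $k$.*

*(a) Given $\eta>0$, for every sufficiently large $L$ and then all large $n$, $E(|R_k-U_k|-\eta b)^+\le\eta bq$.*

*(b) For every sufficiently large $K$ and then all large $n$, $E(|R_k|-Kb)^+\le CK^{-1}bq$.*

*Proof.* Fix a free pair with $\delta_j\delta_l>0$, and let $S=\sum_{t=1}^{n-k}X_{t,j}X_{t+k,l}/(\delta_j\delta_l)$. Let $m=m_{jl}$ equal $1$ for a linear series, and $j+l+1$ otherwise. Cut $S$ into blocks of length $m$.

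Each block shares innovations with at most ten others. The blocks can therefore be divided into eleven classes, each consisting of independent variables. By Burkholder's inequality, the block sums $W_i$ satisfy $\sum EW_i^2\le Cn$ and $\sum E|W_i|^p\le Cnm^{p/2-1}\le Cnm$.

Apply (13) to each class with $x=Kb/11$, using (14) in the setting of Theorem 2.2. For $K$ large, and then $n$ large,
$$E(|S|-Kb)^+\le CK^{-1}m\,bq+Cn^{1/2-cK^2}\le CK^{-1}m\,bq .$$
So if $R_k^{\mathcal P}$ is the part of $R_k$ coming from a set $\mathcal P$ of free pairs, then
$$E\Big(|R_k^{\mathcal P}|-Kb\sum_{\mathcal P}\delta_j\delta_l\Big)^+\le CK^{-1}bq\sum_{\mathcal P}m_{jl}\delta_j\delta_l .$$
The series $\sum_{j,l}m_{jl}\delta_j\delta_l$ converges. Taking the free pairs with $\max(j,l)>L$ gives (a). Taking all free pairs and rescaling $K$ gives (b). □

Let $a=\sqrt n/\log n$. In a sum $U=\sum_eY_e$, call a term *big* if $|Y_e|>a$, and let $U^\circ$ be the sum of the other terms. The next proof uses a familiar device from Stein's method; cf. Raič (2007).

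**Lemma 4.4** *Suppose $U$ has $O(n)$ centered terms with bounded $L_p$ norms, each sharing innovations with boundedly many others. If $\operatorname{Var}U\le vn$, then for fixed $x>0$,*
$$P(|U^\circ|>xb)+E(|U^\circ|/b-x)^+\le n^{-x^2\tau^2/(2v)+o(1)},$$
*uniformly over sums obeying the same bounds.*

*Proof.* We have $|EU^\circ|\le Cna^{1-p}=o(b)$ and $\operatorname{Var}(U-U^\circ)\le Cna^{2-p}=o(n)$. Write $V=U^\circ-EU^\circ=\sum V_e$, with $V_e$ centered and $|V_e|\le2a$. Then $\operatorname{Var}V\le vn+o(n)$.

Call two terms neighbors if they share an innovation. Let $S_e$ be the sum over the neighbors of $e$, including $e$, and let $S_e'$ be the sum over their neighbors. Put $M(\lambda)=Ee^{\lambda V}$. Since $V_e$ is independent of $V-S_e$, for $0\le\lambda\le1/a$ we have
$$M'(\lambda)=\sum_eE\,V_e\big(e^{\lambda V}-e^{\lambda(V-S_e)}\big)=\lambda\sum_eE\,V_eS_e\,e^{\lambda(V-S_e')}\{1+O(\lambda a)\},$$
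with a deterministic bound on the $O$ term.

Now $V-S_e'$ is independent of $(V_e,S_e)$, and $Ee^{\lambda(V-S_e')}=M(\lambda)\{1+O(\lambda a)\}$. Also $\sum EV_eS_e=\operatorname{Var}V$ and $\sum E|V_eS_e|=O(n)$. Integrating gives
$$\log M(\lambda)\le\tfrac12\lambda^2\{\operatorname{Var}V+O(\lambda an)\}.$$
Take $\lambda=xb/(vn)$, so that $\lambda a\to0$. Bound $\mathbf 1\{y>0\}$ and $\lambda y^+$ by $e^{\lambda y}$, and repeat the argument for $-V$. □

The last lemma concerns pairs of outliers in the setting of Theorem 2.2. Put
$$N=nq,\qquad H_n(w)=\sum_{k=1}^{n-1}(1-k/n)e^{ikw},$$
and define a measure $\nu$ on $\mathbb R\setminus\{0\}$ by
$$\nu(x,\infty)=\tfrac{4-\kappa}2(c_+^2+c_-^2)x^{-\kappa},\qquad \nu(-\infty,-x)=(4-\kappa)c_+c_-x^{-\kappa},\qquad x>0 .$$

**Lemma 4.5** *If $g$ is bounded, continuous and zero near the origin, then*
$$\sup_w\Big|\sum_{1\le s<t\le n}g(Z_sZ_t/b)e^{i(t-s)w}-qH_n(w)\int g\,d\nu\Big|=o_P(N).$$

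*Proof.* The sum cannot simply be replaced by its mean, because a fixed share of the mean comes from innovations too large to occur in the sample. We therefore truncate.

With probability tending to one, $\max_{1\le t\le n}|Z_t|\le z_n:=n^{1/\kappa}\log n$. Let $z=n^\beta$, where $\beta=1/\kappa-\epsilon>1/4$ and $\epsilon>0$. For large $n$, the expected number of nonzero terms having a factor with modulus in $(z,z_n]$ is at most
$$Cn^2b^{-\kappa}E|Z_1|^\kappa\mathbf 1\{z<|Z_1|\le z_n\}\le C\epsilon N .$$
It remains to treat the kernel $G(x,y)=g(xy/b)\mathbf 1\{|x|,|y|\le z\}$.

For fixed $x>0$ we have $xb/z\to\infty$. By (5) and integration by parts,
$$\begin{aligned}P(Z_1Z_2>xb,\ 0<Z_1,Z_2\le z)&=\int_{(xb/z,\,z]}P(xb/y<Z_2\le z)\,P(Z_1\in dy)\\&=(xb)^{-\kappa}\{\kappa c_+^2(2\beta-\tfrac12)+o(1)\}\log n .\end{aligned}$$
The other sign patterns are handled in the same way. Since $\kappa(2\beta-\frac12)=\frac{4-\kappa}2-2\kappa\epsilon$,
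$$nEG(Z_1,Z_2)=q\Big\{\Big(1-\frac{4\kappa\epsilon}{4-\kappa}\Big)\int g\,d\nu+o(1)\Big\}.\tag{15}$$

Let $\bar G=G-EG(Z_1,Z_2)$ and $\Delta=Nn^{-\kappa\epsilon}$, so that $1\le\Delta\le N$ for large $n$. The kernel $\bar G$ is bounded, and
$$n^2E|\bar G(Z_1,Z_2)|\le CN,\qquad n\sup_xE|\bar G(x,Z_1)|\le Cn(z/b)^\kappa\le C\Delta .$$
Put $Q(w)=\sum_{s<t}\bar G(Z_s,Z_t)e^{i(t-s)w}$, and expand $E|Q(w)|^{2d}$ for an integer $d$. Each term corresponds to a multigraph with $2d$ edges. Its expectation factorizes over connected components, and vanishes if some component is a single edge.

Consider a component with $j\ge2$ edges and $v\le j+1$ vertices. Keep a spanning tree, bound the other factors by a constant, and integrate out the leaves one at a time. After summing over vertex labels, the component contributes at most
$$CN\Delta^{v-2}\le CN\Delta^{j-1}\le C(N\Delta)^{j/2}.$$
Hence $E|Q(w)|^{2d}\le C_dN^{2d}n^{-\kappa\epsilon d}$.

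By Bernstein's inequality for trigonometric polynomials, $\sup|Q|$ is at most twice the maximum over a grid of $O(n)$ points. Taking $d>1/(\kappa\epsilon)$ gives $\sup|Q|=o_P(N)$. Finally, use (15) and $\sum_{s<t}e^{i(t-s)w}=nH_n(w)$, and let $\epsilon\downarrow0$. □

## 5 Appendix B: Technical proofs

**Proof of Theorem 2.1.** Choose $\theta\in(0,1)$ with $\theta^2\tau^2>(p-2)\sigma^2$, and let $\eta=(1-\theta)/4$. Take $L$ so large that $\theta^2\tau^2>(p-2)\sigma_L^2$ and Lemma 4.3(a) applies.

Let $k>2L$. Since $q=n^{1-p/2+o(1)}$, Lemma 4.4 gives $E(|U_k^\circ|-\theta b)^+=o(bq)$.

The sum $U_k-U_k^\circ$ has mean $o(b)$. It splits into boundedly many sums of independent terms, each with total variance $o(n)$ and total $p$-th moment $O(n)$. By (13), $E(|U_k-U_k^\circ|-\eta b)^+\le Cbq$. Together with Lemma 4.3(a), these bounds give
$$E(|R_k|-(\theta+2\eta)b)^+\le Cbq .$$

For the finitely many $k\le2L$ we have $R_k/n=O_P(n^{-1/2})$. Therefore (11), (12) and Lemma 4.2 yield
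$$\sum_{k=0}^{n-1}\big(|\hat\gamma(k)-\gamma(k)|-(1-\eta)T\big)^+=O_P(bq+n^{2/p-1}+r_n).$$
Apply Lemma 4.1 with $t=\hat T_n$ and $\vartheta=1-\eta/2$. By (2) and (11), $\sum_{k<n}|\tilde\gamma(k)-\gamma(k)|+\sum_{k\ge n}|\gamma(k)|$ obeys the same bound.

Finally, $bq=nb^{1-p}$ has the order of the second term in (4). The term $n^{2/p-1}$ is $o(bq)$ if $p<4$, and $o(r_n)$ if $p=4$. □

**Proof of Theorem 2.2.** We have $NT=\tau^{1-\kappa}(n\log n)^{(3-\kappa)/2}$. The range of $\kappa$ and the choice of $p$ give $r_n+n^{2/p-1}=o(NT)$. By (11) and Lemma 4.2,
$$\sum_{k\ge0}\min(1,|\gamma(k)|/T)+\frac1b\sum_{k<n}|D_k-k\gamma(k)|=o_P(N).\tag{16}$$

Let $x_k=\hat\gamma(k)/T$, and fix $\theta\in(0,1)$ with $\theta^2\tau^2>(\kappa-2)\sigma^2$. We first show that, for every bounded Lipschitz function $\phi$ vanishing on $[-\theta,\theta]$,
$$\sup_w\Big|\sum_{k=1}^{n-1}\phi(x_k)e^{ikw}-q\,\bar\nu(\phi)H_n(w)\Big|=o_P(N),\qquad \bar\nu(\phi)=\sum_h\int\phi(\gamma(h)x)\,\nu(dx).\tag{17}$$

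*Step 1: almost every large value comes from one pair of outliers.* Take $0<\eta<\theta/6$ small, and then $L$ large, so that $(\theta-2\eta)^2\tau^2>(\kappa-2)\sigma_L^2$ and Lemma 4.3(a) applies. For $2L<k<n$ put
$$J_k=\sum_{|h|\le L}\ \sum_{s=1}^{n-k-h}\gamma_L(h)Z_sZ_{s+k+h}=:\sum_eY_{k,e},$$
where $e=(h,s)$. The terms are orthogonal, so every subsum has variance at most $n\sigma_L^2$.

The sums $J_k$ and $U_k$ differ in boundedly many products. Hence $\max_k|J_k-U_k|=O_P(n^{1/p})=o_P(b)$. Write $x_k=J_k/b+y_k$ and $u_k=\min\{1,(|y_k|-2\eta)^+\}$. By (12) and (16),
$$\sum_{k>2L}u_k\le\sum_{k>2L}(|R_k-U_k|/b-\eta)^++o_P(N),\tag{18}$$
and the sum on the right has mean at most $\eta N$.

Call a big term of $J_k$ *bad* if $|J_k^\circ|>\eta b$, or if $J_k$ has another big term. We claim that there are $o_P(N)$ bad terms over all lags.

For the first kind, delete from $J_k^\circ$ the terms sharing an innovation with $Y_{k,e}$. This changes it by $O(a)=o(b)$ and makes it independent of $Y_{k,e}$. By (14) and Lemma 4.4, the expected number of such bad terms is at most $Cn^{2-c}a^{-\kappa}\log n=o(N)$.

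For the second kind, work on the event $\max_{1\le t\le n}|Z_t|\le z_n$, and count pairs of big terms at a common lag. Pairs with no common innovation have expected number at most $Cn^3(a^{-\kappa}\log n)^2$. Pairs with one common innovation have expected number at most
$$Cn^2a^{-2\kappa}E|Z_1|^{2\kappa}\mathbf 1\{|Z_1|\le z_n\}\le Cn^2a^{-2\kappa}z_n^\kappa .$$
Both bounds are $n^{3-\kappa+o(1)}$, which is $o(N)$ because $\kappa>2$. This proves the claim.

By Lemma 4.4, only $o_P(N)$ lags have $|J_k^\circ|>(\theta-2\eta)b$. Discard these lags, the lags with a bad term, and the lags $k\le2L$. This removes $o_P(N)$ lags and $o_P(N)$ big terms. Each remaining lag is of one of two types.

- It has no big term. Then $|J_k|\le(\theta-2\eta)b$, so $|\phi(x_k)|\le Cu_k$.
- It has exactly one big term $Y$, and $|J_k-Y|\le\eta b$. Then $|\phi(x_k)-\phi(Y/b)|\le Cu_k+C\eta\mathbf 1\{|Y|>\theta b/2\}$.

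By (14), the expected number of terms with $|Y_{k,e}|>\theta b/2$ is, for large $n$, at most $CN\sum_h|\gamma_L(h)|^\kappa\le CN$. Terms that are not big have $\phi(Y_{k,e}/b)=0$ for large $n$. Together with (18), this gives
$$\sum_{k>2L}\Big|\phi(x_k)-\sum_e\phi(Y_{k,e}/b)\Big|\le\Xi+o_P(N),\qquad E\,\Xi\le C\eta N,\tag{19}$$
where $\Xi\ge0$ and $C$ does not depend on $\eta$ or $L$.

*Step 2: summing over pairs.* The sum $\sum_{k>2L}\sum_e\phi(Y_{k,e}/b)e^{ikw}$ agrees with
$$\sum_{|h|\le L}e^{-ihw}\sum_{1\le s<t\le n}\phi(\gamma_L(h)Z_sZ_t/b)\,e^{i(t-s)w},$$
except for $O(n)$ terms with $t-s\le3L$ or $t-s\ge n-L$. By (14), their total absolute value has mean $O(q)=o(N)$.

Apply Lemma 4.5 for each $h$, and note that $e^{-ihw}H_n(w)=H_n(w)+O(|h|)$ uniformly in $w$. The last display is then $q\bar\nu_L(\phi)H_n(w)+o_P(N)$ uniformly, where $\bar\nu_L$ is defined with $\gamma_L$ in place of $\gamma$. Since $\nu$ is homogeneous and $\gamma_L\to\gamma$ in $\ell_1$, we have $\bar\nu_L(\phi)\to\bar\nu(\phi)$. Letting $L\to\infty$ and then $\eta\downarrow0$ in (19) proves (17).

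*Step 3: the hard threshold.* Let $0<\epsilon<(1-\theta)/2$. Let $\phi_\epsilon$ be the odd continuous function that is zero on $[0,1-\epsilon]$, linear on $[1-\epsilon,1+\epsilon]$, and equal to $\min(x,1/\epsilon)$ beyond. Let $\phi_0$ be Lipschitz with
$$\mathbf 1\{||x|-1|\le\epsilon\}\le\phi_0(x)\le\mathbf 1\{||x|-1|\le2\epsilon\}.$$
Suppose $|\hat T_n/T-1|<\epsilon$. Considering separately the cases $|\gamma(k)|\le T$ and $|\gamma(k)|>T$, we get
$$\Big|\frac{\tilde\gamma(k)-\gamma(k)}T-\phi_\epsilon(x_k)\Big|\le2\phi_0(x_k)+\Big(\frac{|\hat\gamma(k)-\gamma(k)|}T-\frac1\epsilon\Big)^++C_\epsilon\min\Big(1,\frac{|\gamma(k)|}T\Big).$$

Sum over $1\le k<n$. By (17) at $w=0$, the first terms total at most $C\epsilon N+o_P(N)$. By (12) and (16), the second terms total at most $\sum_k(|R_k|/b-1/(2\epsilon))^++o_P(N)$. For small $\epsilon$, this last sum has mean at most $C\epsilon N$ by Lemma 4.3(b). The third terms total $o(N)$. In addition, lag zero and the lags $|k|\ge n$ contribute $o_P(NT)$ to $\tilde f-f$.

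As $\epsilon\downarrow0$, dominated convergence gives
$$\bar\nu(\phi_\epsilon)\to\frac\kappa{\kappa-1}\cdot\frac{4-\kappa}2\,(c_+-c_-)^2\sum_h\operatorname{sgn}(\gamma(h))|\gamma(h)|^\kappa=2\pi\tau^{\kappa-1}A .$$
Since $2\operatorname{Re}H_n(w)=nF_n(w)-1$, applying (17) to $\phi_\epsilon$ and letting $\epsilon\downarrow0$ proves (6).

For (8), bound $\mathbf 1\{|x|\ge\hat T_n/T\}$ above and below by Lipschitz functions that agree with $\mathbf 1\{|x|\ge1\}$ outside $\{||x|-1|\le2\epsilon\}$. Then use (17) at $w=0$, where $H_n(0)\sim n/2$, and let $\epsilon\downarrow0$. □

**Proof of Theorem 3.1.** We use a self-normalized exponential supermartingale in the spirit of de la Peña, Klass and Lai (2004). Block self-normalization under dependence was studied by Chen et al. (2016).

Since $\alpha>1$, we have $R_k(I)=\sum_{t\in I}X_tY_t$, where $Y_t=E(X_{t+k}\mid\mathcal G_{t+1})$. For a block $I_{k,i}=[u,v)$, define
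$$M_{k,i}=\sum_{j\ge0}\ \sum_{u+j\le t<v}X_{t,j}Y_t,\qquad M_k=\sum_iM_{k,i},\qquad V_k^2=\sum_iM_{k,i}^2 .$$
The variable $M_{k,i}$ is $\mathcal G_u$-measurable and has mean zero given $\mathcal G_v$. So the $M_{k,i}$ are martingale differences as $i$ decreases. As in Lemma 4.2, $EV_k^2\le Cn$.

Also $\|R_k(I_{k,i})-M_{k,i}\|_p\le\|X_0\|_p\sum_jj\delta_j$. There are $O((\log n)^2)$ blocks, so
$$\max_k\sum_i|R_k(I_{k,i})-M_{k,i}|=O_P(n^{1/p}(\log n)^2)=o_P(\sqrt n).\tag{20}$$

Fix $2<p'<\min(p,3)$ and let $Q_t=\sup_vE(|X_t|^{p'}\mid\mathcal G_v)$. Doob's inequality gives $EQ_t=EQ_0<\infty$. Apply Burkholder's inequality conditionally on $\mathcal G_v$ for each $j$, using the independence of $X_{t,j}$ and $\mathcal G_{t+1}$. Summing over $j$ by Minkowski's inequality gives
$$E(|M_{k,i}|^{p'}\mid\mathcal G_v)\le Cm_n^{p'/2-1}\sum_{t\in I_{k,i}}Q_{t+k}.$$
Let $B_k$ be the sum over $i$ of these conditional moments. Then one bound serves for all lags:
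$$\max_kB_k\le Cm_n^{p'/2-1}\sum_{t=1}^nQ_t=O_P(nm_n^{p'/2-1}).\tag{21}$$

Since $e^{x-x^2/2}\le1+x+C|x|^{p'}$ for all real $x$, successive conditioning gives
$$E\exp\{\lambda M_k-\lambda^2V_k^2/2-C|\lambda|^{p'}B_k\}\le1 .$$
Fix $\epsilon>0$. Use $\lambda=\pm\sqrt{2\log n}/y$, where $y$ runs over the $O(\log n)$ points $\epsilon\sqrt n(1+\epsilon)^i\le n^2$, $i\ge0$. By (21), $|\lambda|^{p'}B_k=O_P((\log n)^{2-p'/2})=o_P(\log n)$ uniformly. Markov's inequality and a union bound show that, with probability tending to one,
$$|\lambda M_k|\le\lambda^2V_k^2/2+(1+\epsilon)\log n\quad\text{for all }k\text{ and all these }\lambda .$$
Because $\max_kV_k=O_P(n)$, we may take for $y$ the smallest grid point not below $V_k$. This gives, for all $k$,
$$|M_k|\le(1+\epsilon)\sqrt{2\log n}\,\{(1+\epsilon)V_k+\epsilon\sqrt n\}.\tag{22}$$

Now put $e_k=|\hat\gamma(k)-\gamma(k)|$ and
$$d_k=\frac1n\Big\{\sqrt{\log n}\,\Big(\sum_iD_k(I_{k,i})^2\Big)^{1/2}+|D_k|+k|\gamma(k)|\Big\}.$$
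The $\ell_2$ norm is at most the $\ell_{p/2}$ norm. So Lemma 4.2 and (11) give
$$\sum_{k<n}Ed_k=O(n^{2/p-1}\sqrt{\log n}+r_n).\tag{23}$$

The $i$-th block sum in $\hat s(k)$ equals $R_k(I_{k,i})+D_k(I_{k,i})-|I_{k,i}|\{\hat\gamma(k)-\gamma(k)\}+O_P(1)$. We have $\sum_i|I_{k,i}|^2\le nm_n$ and $m_n\log n/n\to0$. By (12) and (20), uniformly in $k$,
$$\sqrt{\log n}\,|\hat s(k)-V_k/n|\le d_k+o(1)e_k+o_P(T),\qquad e_k\le|M_k|/n+d_k+o_P(T).\tag{24}$$

Since $\xi>\sqrt2$, we can take $\epsilon$ so small that (10), (22) and (24) imply, for some $\vartheta<1$,
$$e_k\le\vartheta\hat T_{n,k}+Cd_k\quad\text{for all }k,$$
with probability tending to one. Substituting this into the first part of (24) gives
$$\hat T_{n,k}\le C\big(T+V_k\sqrt{\log n}/n+d_k\big).$$

By Lemma 4.1, the error of the thresholded coefficient at lag $k$ is therefore at most
$$C\min\big(|\gamma(k)|,\ T+V_k\sqrt{\log n}/n\big)+Cd_k .$$
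By Jensen's inequality and $EV_k\le C\sqrt n$, the first term has mean at most $C\min(|\gamma(k)|,T)$. Summing over $k$ and using (11) and (23) completes the proof. □

## References

[1] Avella-Medina, M., Battey, H.S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices, *Biometrika*, vol. 105, pp. 271–284.

[2] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, vol. 36, pp. 299–303.

[3] Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation, *J. Amer. Statist. Assoc.*, vol. 106, pp. 672–684.

[4] Chen, X., Shao, Q.-M., Wu, W.B. and Xu, L. (2016). Self-normalized Cramér-type moderate deviations under dependence, *Ann. Statist.*, vol. 44, pp. 1593–1617.

[5] Chen, X., Xu, M. and Wu, W.B. (2013). Covariance and precision matrix estimation for high-dimensional time series, *Ann. Statist.*, vol. 41, pp. 2994–3021.

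[6] Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages, *Ann. Statist.*, vol. 14, pp. 533–558.

[7] de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, *Ann. Probab.*, vol. 32, pp. 1902–1933.

[8] Liu, W., Xiao, H. and Wu, W.B. (2013). Probability and moment inequalities under dependence, *Statistica Sinica*, vol. 23, pp. 1257–1272.

[9] Nagaev, S.V. (1979). Large deviations of sums of independent random variables, *Ann. Probab.*, vol. 7, pp. 745–789.

[10] Paparoditis, E. and Politis, D.N. (2012). Nonlinear spectral density estimation: thresholding the correlogram, *J. Time Ser. Anal.*, vol. 33, pp. 386–397.

[11] Raič, M. (2007). CLT-related large deviation bounds based on Stein's method, *Adv. Appl. Probab.*, vol. 39, pp. 731–752.

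[12] Wu, W.B. (2005). Nonlinear system theory: another look at dependence, *Proc. Nat. Acad. Sci.*, vol. 102, pp. 14150–14154.

[13] Xiao, H. and Wu, W.B. (2011). Asymptotic inference of autocovariances of stationary processes, arXiv:1105.3423.

[14] Xiao, H. and Wu, W.B. (2012). Covariance matrix estimation for stationary time series, *Ann. Statist.*, vol. 40, pp. 466–493.

[15] Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series, arXiv:2605.14491.
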